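# On the Statistical Cost of Calibrating Equivariant Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant models are often chosen because data are scarce, which is also when calibrated uncertainty matters most. Existing theory traces their miscalibration to a mismatch between the symmetry of the model and that of the labels. We show that exactly correct equivariance already has a cost, and we determine it. Unconstrained and invariant models can always reach expected calibration error (ECE) $n^{-1/2}$ from $n$ samples. Once the group acts nontrivially on the outputs, the minimax ECE of equivariant models has order
$$\delta+n^{-(\beta+\gamma)/(d+2\min\{\beta,\gamma\})}.$$
Here $\delta$ is the symmetry mismatch, $d$ is the dimension of the orbit space, and $\beta,\gamma$ are the smoothness of the target and of the distribution of poses. This holds for every compact group acting freely on the inputs, whenever the exponent is at most $1/(k+2)$ for $k$-dimensional outputs. When $\delta=0$, the same learner is also rate-optimal for regression. For scalar outputs we find the rate for all parameters, up to logarithms. Finally, when the group fixes no nonzero output, a class of targets can be calibrated equivariantly if and only if it can be learned.

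## 1 Introduction

An equivariant model transforms its prediction whenever its input is transformed. Wang et al. (2023) classify this constraint as *correct* if the labels share the symmetry, *incorrect* if they violate it, and *extrinsic* if transformed inputs leave the support of the data. Berman et al. (2026) ask how these cases affect calibration. They bound the calibration error of a given model through its errors on orbits, and they list extrinsic equivariance and covariate shift as not fully addressed. Their bounds leave open how well an equivariant model can be calibrated from data.

One might expect calibration to be easy when the symmetry is correct. Ordinarily a model can be calibrated without being accurate, because it can predict the average label. Equivariance removes this option. Suppose that $h(-x)=-h(x)$, that exactly one of $x,-x$ occurs in the data, and that every label is $+1$. No label contradicts the symmetry. Yet a calibrated $h$ must have mean $1$, so it must know which member of each pair occurs, including pairs it has never seen.

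Non-invariant input distributions are common. Lawrence et al. (2025) find strongly preferred orientations in QM9, ModelNet40 and other benchmarks. We show that on such data, an equivariant model must learn either the target or the distribution of orientations in order to be calibrated.

Our contributions are the following.

1. For *vector outputs*, we prove the minimax rate above, with no logarithmic loss and with constant one on the mismatch (Theorem 1).
2. We turn arbitrary estimates of the target and of the pose distribution into an equivariant model whose ECE is controlled by the *product* of their errors (Theorem 2).
3. For *binary classification and scalar regression*, we determine the exponent for all $\beta,\gamma,d$ (Theorem 3).
4. For *general target classes*, we show that equivariant calibration is equivalent to learnability (Theorem 4).

## 2 Related Work

**Equivariant Learning.** The closest work is Berman et al. (2026), whose bounds concern a fixed model on a known population. Proofs that symmetry improves generalization or uncertainty sets usually assume invariant inputs (Elesedy and Zaidi, 2021; Tahmasebi and Jegelka, 2023; Bousias et al., 2026). Lawrence et al. (2025) show that augmentation can hurt ridge regression without this assumption. Our lower bounds apply to every equivariant learner.

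**Calibration Error.** An equivariant forecast can reveal the pose of its input, so our problem resembles calibration across domains that the predictor cannot observe (Wald et al., 2021; Haghtalab et al., 2023). For known polynomial-size test families and randomized predictors, the optimal rates up to logarithms are $n^{-1/3}$ for multicalibration (Collina et al., 2026) and $n^{-2/5}$ for calibrated multiaccuracy (Lu et al., 2026). Here the tests depend on an unknown pose distribution, which produces a different exponent.

**Online Forecasting.** We use fixed points to answer calibration tests, following Kakade and Foster (2004), Foster and Hart (2021), and Farina and Perdomo (2026). The online-to-batch step is like that of Collina et al. (2026). Lemma 3 is a form of algorithmic chaining (Gaillard and Gerchinovitz, 2015; Liautaud et al., 2025). The new step couples a target learner and a pose learner through one fixed point and one feedback vector.

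**Double Robustness.** The pose distribution plays the role of a propensity score (Rosenbaum and Rubin, 1983). Products of nuisance errors are familiar in functional estimation (Balakrishnan et al., 2023) and causal calibration (Whitehouse et al., 2024). Our lower bound perturbs two functions with common signs, as in Robins et al. (2009). Their task is to estimate a number, and its nonparametric exponent $2(\beta+\gamma)/(d+2\beta+2\gamma)$ differs from ours.

## 3 Background

### 3.1 Equivariance

Let $G$ be a compact metrizable group with Haar probability measure $dg$, acting continuously and orthogonally on $V=\mathbb R^k$. We assume that every input has a unique measurable representation $x=gu$. Here $g\in G$ is the *pose*, and $u$ lies in the fundamental domain $F=[0,1]^d$.

Write $\mathbb B_R$ for the closed ball of radius $R$ in $V$, and $\Pi_{K}$ for the projection onto a closed convex set $K$. Labels lie in a compact $G$-invariant set $\mathcal Y$ whose convex hull $K$ satisfies $\mathbb B_{r_0}\subseteq K\subseteq\mathbb B_1$ for some $r_0>0$.

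**Example 1.** After centering, rescaling and restricting to the affine hull, this covers bounded vector regression and classification with classes permuted by $G$, using one-hot labels. Taking $(Y,YY^\top)$ as the label covers joint forecasts of a mean and a covariance.

An *equivariant model* has the form $h(gu)=gH(u)$, with $H$ measurable and $K$-valued. We allow $H$ to use an independent random seed at prediction time. The model is exactly equivariant for each seed. An *equivariant learner* maps $n$ i.i.d. samples to such a model.

### 3.2 Correct, Incorrect, and Extrinsic Equivariance

Let $P$ be the law of $(g,u,Y)$, let $\mu$ be the law of $u$, and let $\pi_u$ be the conditional law of $g$ given $u$. Define
$$Z=g^{-1}Y,\qquad f(u)=\mathbb E[Z\mid u],\qquad \Delta(P)=\mathbb E\big\|\mathbb E[Y\mid g,u]-gf(u)\big\|.$$
We call $f$ the *target* and $\Delta$ the *mismatch*. The map $gu\mapsto gf(u)$ is the best equivariant predictor in squared loss.

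Equivariance is incorrect when $\Delta>0$. It has an extrinsic part when $\pi_u$ lacks full support. If every $\pi_u$ is a point mass, then $\Delta=0$ automatically.

### 3.3 Calibration and Regression Errors

We measure calibration of the whole forecast vector:
$$\mathrm{ECE}(h)=\mathbb E\big\|\mathbb E[Y\mid h]-h\big\|=\sup_{\varphi:V\to\mathbb B_1}\mathbb E\langle\varphi(h),Y-h\rangle .$$
We also write $\mathrm{err}(h)=\mathbb E\|h(gu)-gf(u)\|^2$. Both expectations include the seed.

**Lemma 1.** *Let $h(gu)=gH(u)$ be bounded and $V$-valued. If a closed convex set $K'$ contains $\mathbb E[Y\mid g,u]$ almost surely, then*
$$\|\mathbb E(Y-\Pi_{K'}h)\|\le \mathrm{ECE}(\Pi_{K'}h)\le \mathrm{ECE}(h)\le\Delta+\mathbb E\|H-f\|.$$

*Proof.* The vector $m=\mathbb E[Y\mid h]$ lies in $K'$, so $\|m-\Pi_{K'}h\|\le\|m-h\|$. Jensen's inequality gives the first two bounds. It also gives $\mathrm{ECE}(h)\le\mathbb E\|\mathbb E[Y\mid g,u]-h\|$, which implies the third. ∎

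We will use online gradient ascent (Zinkevich, 2003). On a closed convex subset of a Hilbert space containing $0$, the iterates $z_1=0$, $z_{t+1}=\Pi(z_t+\eta b_t)$ satisfy
$$\sum_t\langle b_t,z-z_t\rangle\le\frac{\|z\|^2}{2\eta}+\frac\eta2\sum_t\|b_t\|^2\tag{1}$$
for every sequence $(b_t)$ and every $z$ in the set.

## 4 Equivariant Calibration

### 4.1 Problem Setup

Fix $L\ge2$. For $\alpha>0$, a Hilbert-valued function on $F$ is *$\alpha$-smooth* if its derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**Definition 1.** The class $\mathcal P(\beta,\gamma,\delta)$ consists of the laws for which $\Delta\le\delta$, the target is $\beta$-smooth, and $\pi_u$ has a Haar density $p(u)$ such that $p:F\to L^2(G)$ is $\gamma$-smooth. The value $\beta=0$ imposes no condition on $f$. The value $\gamma=0$ imposes no condition on $\pi_u$, not even a density. The marginal $\mu$ is arbitrary and unknown. The *minimax calibration error* is
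$$\mathcal R_n=\inf_{\text{equivariant learners }\hat h}\ \sup_{P\in\mathcal P(\beta,\gamma,\delta)}\mathbb E\,\mathrm{ECE}(\hat h).$$

Throughout, $0\le\delta\le r_0$ and $n\ge2$. Positive constants $c,C$ depend only on $d,k,\beta,\gamma,L,r_0$. Some constructions use up to three independent samples of size $n$, which affects only the constants.

We begin with the baseline.

**Proposition 1.** *If $G$ acts trivially on $V$, or if equivariance is not required, then some learner has $\mathbb E\,\mathrm{ECE}\le n^{-1/2}$ for every $P$.*

*Proof.* Predict the sample mean $\bar Y$. Its ECE is $\|\bar Y-\mathbb EY\|$, which has second moment at most $1/n$. ∎

The same argument calibrates a scalar top-label confidence: report the empirical accuracy of any fixed classifier. The cost studied here therefore arises only when the forecast being calibrated transforms under the group.

**Theorem 1.** *Suppose that $G$ acts nontrivially on $V$, and put*
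$$a=\frac{\beta+\gamma}{d+2\min\{\beta,\gamma\}}.$$
*If $a\le 1/(k+2)$, then*
$$\max\{\delta,\ c\,n^{-a}\}\ \le\ \mathcal R_n\ \le\ \delta+C\,n^{-a}.$$
*The lower bound holds for every $a$. When $\delta=0$, the learner attaining the upper bound also satisfies $\mathbb E\,\mathrm{err}(\hat h)\le Cn^{-2\beta/(2\beta+d)}$.*

The last bound is the optimal regression rate (Stone, 1982), so optimal calibration and optimal accuracy are compatible. We prove the upper bounds in Sections 4.2 and 4.3, and the lower bound in Section 4.4.

### 4.2 ECE Upper Bounds

Fix a constant $R\ge1$ and process the samples in order. Before sample $t$ is revealed, an *auditor* chooses a continuous test $\psi_t:G\times\mathbb B_R\to\mathbb B_1$. A *forecaster* sees this test and chooses $H_t:F\to\mathbb B_R$. Put
$$\Psi_t(u)=\int\psi_t(g,H_t(u))\,\pi_u(dg),\qquad \rho_t(u)=f(u)-H_t(u).$$
Let $\overline{\mathbb E}$ denote expectation averaged over $t\le n$, with functions evaluated at $u_t$. Define
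$$S=\overline{\mathbb E}\langle\Psi,\rho\rangle,\qquad Q=\overline{\mathbb E}\|\rho\|^2.$$
Conditioning on the past and on $(g_t,u_t)$ gives
$$\overline{\mathbb E}\big\langle\psi_t(g_t,H_t(u_t)),\,Z_t-H_t(u_t)\big\rangle\le S+\Delta.\tag{2}$$

**Lemma 2.** *There is an auditor such that the choices of any forecaster can be converted into an equivariant model $\hat h$ with*
$$\mathbb E\,\mathrm{ECE}(\hat h)\le\Delta+S+Cn^{-1/(k+2)},\qquad \mathbb E\,\mathrm{err}(\hat h)\le Q+n^{-2/(k+2)}.$$

*Proof.* Set $w=n^{-1/(k+2)}$. The seed consists of independent uniform variables $\tau\in\{1,\dots,n\}$ and $\xi\in\mathbb B_1$. Define
$$h'(gu)=g\big(H_\tau(u)+w\xi\big),\qquad \hat h=\Pi_Kh'.$$
The projection commutes with $G$, so $\hat h$ is equivariant. The regression bound holds because $\xi$ has mean zero and $\Pi_K$ is nonexpansive.

Let $\omega$ be the density of $w\xi$. With $v_t=g_tH_t(u_t)$, define
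$$\Gamma_t(v)=\omega(v-v_t)(Y_t-v_t).$$
This function has norm at most $Cw^{-k/2}$ in $L^2(\mathbb B_{R+1};V)$. The auditor runs gradient ascent with gains $\Gamma_t$ on the set of functions $\mathbb B_{R+1}\to\mathbb B_1$. From the iterate $\varphi_t$ it forms the continuous test
$$\psi_t(g,v)=g^{-1}\int\varphi_t(v')\,\omega(v'-gv)\,dv'.$$
Then $\langle\varphi_t,\Gamma_t\rangle_{L^2}$ is the inner product in (2). Taking the supremum over comparators in (1), with step $w^{k/2}/\sqrt n$, gives
$$\mathbb E\Big\|\frac1n\sum_t\Gamma_t\Big\|_{L^1}\le S+\Delta+\frac{Cw^{-k/2}}{\sqrt n}.$$
Let $\bar\Gamma_t$ be the conditional mean of $\Gamma_t$ given the past. Martingale differences are orthogonal in $L^2$, so the same bound holds for $\bar\Gamma_t$ with a larger constant.

For a fresh observation, $g\xi$ is uniform on $\mathbb B_1$ and independent of $(g,u,Y,\tau)$. Hence, given the training data, every $\varphi:V\to\mathbb B_1$ satisfies
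$$\mathbb E\langle\varphi(h'),Y-h'\rangle\le\frac1n\sum_t\langle\varphi,\bar\Gamma_t\rangle_{L^2}+w.$$
Take the supremum, note that $w^{-k/2}/\sqrt n=w$, and apply Lemma 1. ∎

It remains to make $S$ small. At a point $u$, suppose that we have a guess $\theta$ for $f(u)$ and a continuous guess $\hat\Psi(v)$ for $\int\psi_t(g,v)\pi_u(dg)$. Given $\kappa>0$, choose the forecast to solve
$$H=\Pi_{\mathbb B_R}\big(\theta+\kappa\hat\Psi(H)\big).\tag{3}$$
Brouwer's theorem gives a solution, and the lexicographically least solution is a measurable choice. Define the combined error
$$y=(f-\theta)+\kappa\big(\Psi-\hat\Psi(H)\big).$$
Then $y=\rho+\kappa\Psi+(H-\theta-\kappa\hat\Psi(H))$. Since $f(u)\in\mathbb B_R$, the last term has nonnegative inner product with $\rho$. Therefore
$$\langle\rho,y\rangle\ge\|\rho\|^2+\kappa\langle\Psi,\rho\rangle.\tag{4}$$
If the projection in (3) is inactive, then $y=\rho+\kappa\Psi$.

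**Theorem 2.** *Suppose that we are given fixed estimates $\hat f,\hat\pi$ and numbers $\varepsilon_f,\varepsilon_\pi>0$ with*
$$\int\|\hat f-f\|^2d\mu\le\varepsilon_f^2,\qquad\int\|\hat\pi_u-\pi_u\|_1^2\,d\mu\le\varepsilon_\pi^2,$$
*where $\|\cdot\|_1$ is the total variation norm. From $n$ fresh samples, an equivariant learner attains*
$$\mathbb E\,\mathrm{ECE}(\hat h)\le\Delta+\varepsilon_f\varepsilon_\pi+Cn^{-1/(k+2)}.$$

*Proof.* Use (3) with $R=1$, $\theta=\hat f(u)$, $\hat\Psi(v)=\int\psi_t(g,v)\hat\pi_u(dg)$ and $\kappa=\varepsilon_f/\varepsilon_\pi$. By (4), $\kappa\langle\Psi,\rho\rangle\le\|y\|^2/4$. Thus $S\le(\varepsilon_f+\kappa\varepsilon_\pi)^2/(4\kappa)=\varepsilon_f\varepsilon_\pi$. Apply Lemma 2. ∎

Knowledge of the poses, which requires no labels, can therefore replace knowledge of the target. However, multiplying the two usual nonparametric rates gives the exponent $\beta/(2\beta+d)+\gamma/(2\gamma+d)$. This is smaller than $a$ whenever $\beta\ne\gamma$. To reach $a$, we let both estimates respond to the auditor.

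### 4.3 Improved Bounds for Smooth Targets and Poses

**Lemma 3.** *Let $E$ be a separable Hilbert space, $0<\alpha<d/2$, and $J\ge0$ an integer. There is a rule that chooses $\theta_t:F\to E$ from the earlier pairs $(u_i,b_i)\in F\times E$, with $\sup\|\theta_t\|\le C$, and has the following property. Every $\alpha$-smooth $\theta$ has an approximation $\theta^J$ with $\sup\|\theta-\theta^J\|\le C2^{-J\alpha}$ such that, for all sequences,*
$$\frac1n\sum_t\langle b_t,\theta^J(u_t)-\theta_t(u_t)\rangle\le C\,2^{-J\alpha}\sqrt{\frac{2^{Jd}}n}\,\Big(1+\frac1n\sum_t\|b_t\|^2\Big).$$

*Proof.* On each dyadic cube of side $2^{-j}$, let $\theta^j$ be the Taylor polynomial of $\theta$ of degree $\lceil\alpha\rceil-1$ at the center. Put $\theta^{-1}=0$. Taylor's theorem gives $\sup\|\theta-\theta^j\|\le C2^{-j\alpha}$.

On a cube of level $j$, expand $\theta^j-\theta^{j-1}$ in monomials of the coordinates rescaled to $[0,1]^d$. Its coefficients are fixed linear combinations of finitely many of its values. The coefficient vector therefore has norm at most $R_j=C2^{-j\alpha}$.

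For every cube of every level $j\le J$, maintain a coefficient vector in the ball of radius $R_j$. Let $\theta_t$ be the sum of the resulting piecewise polynomials. Update each vector by gradient ascent on $\langle b_t,\theta_t(u_t)\rangle$, with step $R_j\sqrt{2^{jd}/n}$. At each level only one cube has a nonzero gradient, and its norm is at most $C\|b_t\|$. By (1), the cubes of level $j$ have total regret at most
$$CR_j\sqrt{2^{jd}/n}\,\Big(n+\sum_t\|b_t\|^2\Big).$$
Since $\alpha<d/2$, the sum over $j\le J$ is at most a constant times its last term. ∎

**Proposition 2.** *Let $\max\{\beta,\gamma\}<d/2$ and $\varepsilon=n^{-\beta/(2\beta+d)}$. For a suitable constant $R$, there is a forecaster such that, for every auditor and every $P\in\mathcal P(\beta,\gamma,\delta)$,*
$$S+c\,n^{-a}\,Q/\varepsilon^2\le Cn^{-a}.$$

*Proof.* Set
$$J=\Big\lceil\frac{\log_2n}{d+2\min\{\beta,\gamma\}}\Big\rceil,\qquad A=2^{-J\beta},\qquad B=2^{-J\gamma},\tag{5}$$
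and put $r=AB$ and $\kappa=A/B$. Then
$$r\asymp n^{-a},\qquad\sqrt{2^{Jd}/n}\asymp\max\{A,B\},\qquad r\le A\le\varepsilon.$$

Run two copies of Lemma 3. One produces $\theta_t:F\to V$ at smoothness $\beta$, and the other produces $q_t:F\to L^2(G)$ at smoothness $\gamma$. If $\beta=0$, set $\theta_t=f^J=0$. If $\gamma=0$, set $q_t=p^J=0$. Choose $R\ge1$ at least as large as the sum of their uniform bounds.

The operator $T_t(v)q=\int\psi_t(g,v)q(g)\,dg$ maps $L^2(G)$ to $V$ with norm at most one. Define $H_t(u)$ by (3), with $\theta=\theta_t(u)$ and $\hat\Psi(v)=T_t(v)q_t(u)$. Writing $T=T_t(H_t(u))$, we have
$$y=(f^J-\theta_t)+\kappa T(p^J-q_t)+\zeta,\qquad \zeta=f-f^J+\kappa(\Psi-Tp^J).$$
Here $\|\zeta\|\le C(A+\kappa B)=2CA$. For $\gamma>0$ this uses $\Psi=Tp$, and for $\gamma=0$ it uses $\|\Psi\|\le1=B$.

After observing sample $t$, we choose a feedback vector $b_t\in V$. We give $b_t$ to the first learner and $T^*b_t$ to the second. Let $\bar b_t$ be the conditional mean of $b_t$ given the past and $u_t$. Add the first regret bound to $\kappa$ times the second, and take expectations:
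$$\overline{\mathbb E}\langle\bar b,y\rangle\le CA\max\{A,B\}\big(1+\overline{\mathbb E}\|b\|^2\big)+CA\,\overline{\mathbb E}\|\bar b\|.\tag{6}$$

*Case 1: $\beta\le\gamma$.* Here $\max\{A,B\}=A\asymp\varepsilon$. Take $b_t=Z_t-H_t(u_t)$. It is bounded, and $\bar b=\rho$. By (4) and (6),
$$Q+\kappa S\le CA^2+CA\sqrt Q.$$
Hence $S+Q/(2\kappa)\le CA^2/\kappa=Cr$. This is the claim, since $1/\kappa\asymp r/\varepsilon^2$.

*Case 2: $\beta>\gamma$.* We first construct a pilot estimate on a separate sample. Apply Lemma 3 at a level $J'$ with $2^{J'}\asymp n^{1/(2\beta+d)}$, giving the iterates $\theta'_t$ the feedback $Z_t-\theta'_t(u_t)$. Then $Q'=\overline{\mathbb E}\|f-\theta'\|^2$ satisfies $Q'\le C\varepsilon^2+C\varepsilon\sqrt{Q'}$. By convexity, the average iterate $\hat f$ has error $\nu=\hat f-f$ with $\mathbb E\int\|\nu\|^2d\mu\le C\varepsilon^2$.

Now $\max\{A,B\}=B$ and $\kappa\le1$. By the choice of $R$, the projection in (3) is inactive, so $y=\rho+\kappa\Psi$. Take
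$$b_t=\psi_t(g_t,H_t(u_t))+\lambda\big(\hat f(u_t)-H_t(u_t)\big),\qquad\lambda=c_0r/\varepsilon^2,$$
with $c_0\in(0,1]$ to be chosen. Then $\bar b=\Psi+\lambda(\rho+\nu)$, and
$$\lambda\kappa\le c_0,\qquad\lambda r\le c_0,\qquad\lambda A^2\le\lambda\varepsilon^2\le r.$$
Put $N=\overline{\mathbb E}\|\Psi\|^2$. By Young's inequality, the left side of (6) satisfies
$$
\begin{aligned}
\overline{\mathbb E}\langle\bar b,y\rangle&=(1+\lambda\kappa)S+\kappa N+\lambda Q+\lambda\overline{\mathbb E}\langle\nu,\rho+\kappa\Psi\rangle\\
&\ge(1+\lambda\kappa)S+\tfrac34(\kappa N+\lambda Q)-Cr.
\end{aligned}
$$
The first term on the right of (6) is at most
$$Cr(1+\lambda^2Q+\lambda^2\varepsilon^2)\le Cr+Cc_0\lambda Q.$$
Since $A^2/\kappa=r$, the second is at most
$$CA(\sqrt N+\lambda\sqrt Q+\lambda\varepsilon)\le\tfrac14(\kappa N+\lambda Q)+Cr.$$
These constants do not depend on $c_0$. Choosing $c_0$ small gives $(1+\lambda\kappa)S+\lambda Q/4\le Cr$. Divide by $1+\lambda\kappa\in[1,2]$. ∎

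*Proof of the upper bounds in Theorem 1.* The hypothesis gives $a\le1/3$, which implies $\max\{\beta,\gamma\}<d/2$. Lemma 2 and Proposition 2 yield
$$0\le\mathbb E\,\mathrm{ECE}(\hat h)\le\delta+S+Cn^{-a}\le\delta+C'n^{-a}.$$
If $\delta=0$, this also shows that $S\ge-Cn^{-a}$. Proposition 2 then gives $Q\le C\varepsilon^2$. Finally, $n^{-2/(k+2)}\le\varepsilon^2$ because $\beta/(2\beta+d)\le a$. ∎

**Remark 1.** The seed can be removed when $G$ is finite and $\mu$ has density at most $L$. We freeze it on small cells, a device also used by Lu et al. (2026).

First round $h'$ to the nearest point of a finite $G$-invariant $1/n$-net $\mathcal N$ of $\mathbb B_{R+1}$. Ties have probability zero, and the ECE grows by at most $1/n$. Partition $F$ into cubes of mass at most $1/(n^2|\mathcal N|)$ and fix an independent seed on each. The vectors $\mathbb E[(Y-v)\mathbf 1\{h=v\}]$, $v\in\mathcal N$, keep their means and have total variance at most $C/(n^2|\mathcal N|)$. By Cauchy–Schwarz, the expected ECE grows by at most $C/n$. Finally, project onto $K$.

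### 4.4 ECE Lower Bounds

Choose a unit vector $e$ in a nontrivial irreducible subrepresentation $W\subseteq V$. Put $D=\dim W$ and $\chi(g)=\langle e,ge\rangle$. The average of $ge$ is zero, so $1+t\chi$ is a probability density for $|t|\le1$.

The symmetric operator $\int(g^{-1}e)(g^{-1}e)^\top dg$ commutes with $G$, is supported on $W$, and has trace one. Its eigenspaces are invariant, so it equals $1/D$ times the projection onto $W$. Consequently
$$\int\langle e,gv\rangle\,(1+t\chi(g))\,dg=\frac tD\langle e,v\rangle\qquad(v\in V).\tag{7}$$

We also need label laws. Average $2k$ finitely supported laws on $\mathcal Y$ whose means are $\pm r_0$ times the basis vectors. The result $\Lambda_0$ has mean zero and covariance $\Sigma\succeq(r_0^2/k)I$. For $\|v\|\le r_0^2/(2k)$, the law
$$\Lambda_v(dz)=(1+\langle\Sigma^{-1}v,z\rangle)\Lambda_0(dz)$$
has mean $v$. For $|t|\le1/2$, let $M_{t,v}$ be the law under which $g\sim(1+t\chi)dg$ and $Z\sim\Lambda_v$ are independent. Both densities are at least $1/2$. Bounding relative entropy by the chi-squared divergence gives
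$$\mathrm{KL}(M_{t,v}\,\|\,M_{t',v'})\le C\big(|t-t'|^2+\|v-v'\|^2\big).\tag{8}$$

*Proof of the lower bound in Theorem 1.* For the mismatch term, let $g$ be Haar distributed, and let $Y$ have mean $\delta e$, with $g,u,Y$ independent. Then $f=0$ and $\Delta=\delta$. By (7), every equivariant model has $\langle e,\mathbb Eh\rangle=0$, so its ECE is at least $\delta$.

For the statistical term, take $J,A,B$ from (5) and let $\mu$ be uniform on $F$. Fix a nonzero smooth function $0\le\Omega\le1$ compactly supported in $(0,1)^d$. Let $\Omega_i$ be its rescaled copies on the dyadic cubes of level $J$. For independent uniform signs $\sigma_i$, put $\sigma(u)=\sum_i\sigma_i\Omega_i(u)$ and draw
$$(g,Z)\mid u\ \sim\ M_{c_1B\sigma(u),\ c_1A\sigma(u)e},\qquad Y=gZ.$$
For small $c_1$, all these laws belong to $\mathcal P(\beta,\gamma,0)$. Since $n(A^2+B^2)2^{-Jd}\le2$, inequality (8) and Pinsker's inequality show that flipping one sign changes the law of the sample by at most $Cc_1$ in total variation.

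The conditional mean of $Y$ lies in $K'=\mathbb B_{c_1A}$. For a learned model $gH(u)$, let $\bar H(u)$ be the average of $\Pi_{K'}H(u)$ over the seed. Lemma 1 and (7) give
$$\mathrm{ECE}(\hat h)\ge\frac{c_1B}D\int\sigma(u)\big(c_1A\sigma(u)-\langle e,\bar H(u)\rangle\big)\,du.$$
Because $\|\bar H\|\le c_1A$, the total variation bound implies $|\mathbb E\,\sigma_i\langle e,\bar H(u)\rangle|\le Cc_1^2A$. Averaging over the signs and the sample yields
$$\mathbb E\,\mathrm{ECE}(\hat h)\ge\frac{c_1^2AB}D\Big(\int\Omega^2-Cc_1\int\Omega\Big).$$
For small $c_1$, this is at least $cAB\asymp n^{-a}$. ∎

In these last distributions the conditional law of the label is exactly equivariant, and every pose density is close to uniform. The same proof shows that the product in Theorem 2 is optimal up to a constant. For $\varepsilon_f,\varepsilon_\pi\le1$, take $\hat f=0$, $\hat\pi_u=dg$, $A=\varepsilon_f$, $B=\varepsilon_\pi$, and any $J$ with $2^{Jd}\ge n$.

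### 4.5 Example for Rotation-Equivariant Models

**Example 2.** Consider a vector property of a centered configuration of $m$ labeled atoms, with $G=SO(3)$. Away from collinear configurations the action is free, with $k=3$ and $d=3m-6$. For $m\ge5$ and $\delta=0$, Theorem 1 gives the following rates.

| Target | Pose distribution | Minimax equivariant ECE |
|---|---|---|
| arbitrary | arbitrary | constant |
| Lipschitz | arbitrary | $n^{-1/d}$ |
| arbitrary | Lipschitz | $n^{-1/d}$ |
| Lipschitz | Lipschitz | $n^{-2/(d+2)}$ |

An unconstrained model attains $n^{-1/2}$ in every row. Bounding ECE by the estimation error of a Lipschitz target gives only $n^{-1/(d+2)}$.

## 5 Binary Classification and Scalar Regression Calibration

Let $k=1$, and let $G$ act through a nontrivial sign $s=s(g)$. This includes paired comparisons, where exchanging two candidates reverses the label. Here we can remove the restriction on $a$.

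**Theorem 3.** *For $k=1$ and all $\beta,\gamma\ge0$ and $d\ge1$, put*
$$a_*=\max\Big\{\frac\beta{2\beta+d},\ \min\Big\{a,\frac25\Big\}\Big\}.$$
*Then*
$$\max\{\delta,\ cn^{-a_*}\}\le\mathcal R_n\le\delta+C(\log n/n)^{a_*}.$$
*The logarithm can be omitted if $a<2/5$.*

As in Lu et al. (2026), the upper bound first learns a score and then coarsens it. Our coarsening must preserve calibration in both poses without seeing the pose, which requires a different construction.

### 5.1 Upper Bound

**Lemma 4.** *Let $(H,s)$ have a finitely supported law on $[-R,R]\times\{\pm1\}$, and let $m\ge1$ be an integer. There is a partition of $\mathbb R$ into at most $2m$ intervals and a finitely valued random variable $U$, drawn using only the interval containing $H$, such that*
$$|\mathrm{Cov}(H,s\mid U)|\le\vartheta:=(2R+2)^2/m^2.$$

*Proof.* Replacing $s$ by $-s$ if necessary, assume that $\mathrm{Cov}(H,s)\ge0$. Let $\iota(H)$ be the nondecreasing least-squares fit to $s$, and call its level sets blocks. On any one block, we may add a small constant of either sign, or a small positive multiple of $H$, without violating monotonicity. Optimality gives
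$$\mathbb E[s-\iota\mid\text{block}]=0,\qquad\mathbb E[(s-\iota)H\mid\text{block}]\le0.$$
Thus $|\iota|\le1$, and $\mathrm{Cov}(H,s\mid I)\le\mathrm{Cov}(H,\iota\mid I)$ for every union $I$ of blocks.

The function $H+\iota(H)$ is increasing with values in $[-R-1,R+1]$. Cut this range into $m$ equal parts. Leave each block whose image meets several parts on its own, and group the other blocks by the part containing their image. This gives at most $2m$ intervals. On each, either $\iota$ is constant, or both $H$ and $\iota$ vary by at most $\sqrt\vartheta$. Hence $\mathrm{Cov}(H,s\mid I)\le\vartheta$ on every interval.

It remains to eliminate negative covariances. For a nonzero finite measure $\nu$, let $\mathrm{cov}(\nu)$ be the covariance under its normalization. Suppose that $\nu$ is a positive combination of some of the interval restrictions, with $\mathrm{cov}(\nu)\ge0$. We claim that $\nu$ is a finite sum of such combinations, each with covariance in $[0,\vartheta]$.

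We induct on the number of constituents. If none has negative covariance, split $\nu$ into its constituents. Otherwise write $\nu=\nu'+\nu''$, where $\nu'$ is a constituent with negative covariance. By continuity, $\mathrm{cov}(\nu'+t\nu'')=0$ for some $t\in(0,1]$.

- If $\mathrm{cov}(\nu'')\ge0$, remove $\nu'+t\nu''$. The remainder $(1-t)\nu''$ is zero or is covered by induction.
- If $\mathrm{cov}(\nu'')<0$, then also $\mathrm{cov}(t'\nu'+\nu'')=0$ for some $t'\in(0,1]$. The measure $\nu$ is a nonnegative combination of these two measures of zero covariance.

Apply the claim to the law of $(H,s)$, and let $U$ index the summands. ∎

*Proof of the upper bound in Theorem 3.* First let $a\le2/5$, so that $\max\{\beta,\gamma\}<d/2$ and Proposition 2 applies. Take an equally spaced grid on $[-R,R]$, including the endpoints, with mesh of order $1/n$. Let $[v]$ denote mean-preserving random rounding to the neighboring grid points.

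Let $\mathcal C$ consist of the $\pm1$-valued functions $\varphi(s,v)$ on the grid with at most $2m$ sign changes for each $s$. Then $\log|\mathcal C|\le Cm\log n$. The tests $\mathbb E\varphi(s,[v])$ are continuous in $v$. The auditor mixes them by exponential weights, which has regret $C\sqrt{n\log|\mathcal C|}$ for bounded payoffs (Cesa-Bianchi and Lugosi, 2006).

Use the forecaster of Proposition 2, and define the score $H'=[H_\tau(u)]$ with $\tau$ uniform. By (2), Azuma's inequality and a union bound,
$$\mathbb E\max_{\varphi\in\mathcal C}\mathbb E\big[\varphi(s,H')(Z-H')\big]\le\delta+Cn^{-a}+C\sqrt{m\log n/n},\tag{9}$$
where the inner expectation is over a fresh observation and seed.

Apply Lemma 4 to the empirical law of $n$ fresh pairs $(H',s)$, and write $\hat{\mathbb E}$ for its expectation. Put $v_j=\hat{\mathbb E}[H'\mid U=j]$. At a new input, compute $H'$, draw $U$, and predict $\Pi_K(sv_U)$. This model is equivariant, and its ECE is at most
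$$\sum_{j,\pm}\big|\mathbb E[Z-v_j;\ U=j,\ s=\pm1]\big|.$$
Write $Z-v_j=(Z-H')+(H'-v_j)$. There are three contributions.

1. The law of $U$ depends only on the interval $I$ containing $H'$. So $Z-H'$ contributes at most $\sum_{I,\pm}|\mathbb E[Z-H';H'\in I,s=\pm1]|$, which is bounded by the maximum in (9).
2. Under the empirical law, $\hat{\mathbb E}[(H'-v_j)\mathbf 1\{s=\pm1\}\mid U=j]$ equals $\pm\frac12$ times the conditional covariance. These terms contribute at most $\vartheta$.
3. Replacing $\hat{\mathbb E}$ by $\mathbb E$ in those terms costs at most
$$\max_{\varphi\in\mathcal C}(\mathbb E-\hat{\mathbb E})[\varphi(s,H')H']+R\max_{\varphi\in\mathcal C}(\mathbb E-\hat{\mathbb E})\varphi(s,H').$$
By Hoeffding's inequality, this has expectation at most $C\sqrt{m\log n/n}$.

Taking $m\asymp(n/\log n)^{1/5}$ gives $\delta+Cn^{-a}+C(\log n/n)^{2/5}$.

If $a>2/5$, decrease $\beta$ and $\gamma$ until $a=2/5$. This enlarges the class, after adjusting $L$ by a constant, and gives the bound $\delta+C(\log n/n)^{2/5}$.

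Finally, for bounded labels and any design, truncated least squares over an $N$-dimensional linear space has expected squared error at most $CN\log n/n$ plus eight times the squared approximation error (Györfi et al., 2002, Theorem 11.3). Piecewise polynomials and Lemma 1 therefore give $\delta+C(\log n/n)^{\beta/(2\beta+d)}$. Take the better of the two bounds. ∎

### 5.2 Lower Bound

We perturb an increasing regression function, as in Gibbs and Tibshirani (2025) and Lu et al. (2026). The pose distribution takes the place of their external test function.

*Proof of the lower bound in Theorem 3.* Put $b=\max\{2,\beta/d\}$. Since $\beta/(2\beta+d)\le a$, we have $a_*=\min\{a,b/(2b+1)\}$. By Theorem 1, it suffices to prove a lower bound of order $n^{-b/(2b+1)}$.

Let $m=\lceil n^{1/(d(2b+1))}\rceil$ and $\ell=m^d$. For $0\le i<\ell$, with base-$m$ digits $i_1,\dots,i_d$ in decreasing order of significance, put
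$$u_i=(i/\ell,\ i_2/m,\dots,i_d/m).$$
These points are $1/m$-separated in the maximum norm. Let $\mu$ be uniform on them.

Set $t(u)=c_1(1+u^{(1)})$, where $u^{(1)}$ is the first coordinate, and set $\eta=c_2\ell^{-b}$. Choose $c_1$ small and then $c_2\le c_1^2/32$ small. For any signs $\sigma_i$, adding disjoint smooth bumps to $t$ gives a $\beta$-smooth $f$ with $f(u_i)=t(u_i)+\eta\sigma_i$, because $\eta\le c_2m^{-\beta}$. Draw $(g,Z)\mid u\sim M_{t(u),f(u)}$. This law lies in $\mathcal P(\beta,\gamma,0)$ and has $\mathbb E[s\mid u]=t(u)$.

Consider any model $h=sH$, and write $\mathcal E=\mathrm{ECE}(h)$. The test $1-h$ gives $\mathbb E[(t-H)(f-H)]\le2\mathcal E$. Therefore
$$\mathbb E(t-H)^2\le4\mathcal E+\eta^2.$$
Let $I_i\subset(0,\infty)$ be the open interval of length $c_1/\ell$ centered at $t(u_i)$. These intervals are disjoint. By Markov's inequality, $H$ misses the interval belonging to its input with probability
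$$p_{\rm miss}\le(2\ell/c_1)^2(4\mathcal E+\eta^2).$$

Define $z_i=\mathbb E[\operatorname{sgn}(H)(H-t);\ |H|\in I_i]$. These numbers can be computed from the model, since $\mu$ and $t$ do not depend on the signs. Tests equal to $\pm\operatorname{sgn}(h)$ on each set $\{|h|\in I_i\}$ give
$$\sum_i\big|\mathbb E[\operatorname{sgn}(H)(f-t);\ |H|\in I_i]-z_i\big|\le\mathcal E.$$
When $u=u_i$ and $H\in I_i$, the integrand is $\eta\sigma_i$. Since $\eta\ell^2\le c_2$, it follows that
$$\sum_i|\eta\sigma_i/\ell-z_i|\le\mathcal E+2\eta\,p_{\rm miss}\le2\mathcal E+\eta^2.$$

By (8), flipping one sign changes the law of the sample by relative entropy at most $Cn\eta^2/\ell\le Cc_2^2$. The total variation distance is thus at most $1/2$. Under uniform signs, each term on the left has expectation at least $\eta/(2\ell)$. Hence $\mathbb E\mathcal E\ge\eta/8\asymp n^{-b/(2b+1)}$. ∎

This shows that Theorem 1 needs some restriction on $a$. When $\beta\le2d$, the rate $n^{-2/5}$ cannot be beaten even if the pose distribution is known.

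## 6 Calibration and Learnability under Extrinsic Equivariance

We now drop smoothness. A real-valued class *$\eta$-shatters* points $u_1,\dots,u_N$ if there are levels $w_i$ such that, for every sign vector $\sigma$, some member $f_\sigma$ satisfies $\sigma_i(f_\sigma(u_i)-w_i)\ge\eta$ for all $i$. Its *fat-shattering dimension* at scale $\eta$ is the supremum of such $N$.

Assume that $G$ fixes no nonzero vector of $V$. Choose an orthonormal basis $e_1,\dots,e_k$, each member of which lies in an irreducible subrepresentation. Let $\mathcal F$ be a countable class of measurable maps from $F$ into the convex hull of a finite set $\mathcal Y_0\subseteq\mathcal Y$. The range condition is automatic in classification.

**Theorem 4.** *Consider all laws with $\Delta=0$ and target in $\mathcal F$. The following are equivalent, where convergence is uniform over the laws concerned.*

1. *Some estimator has $\mathbb E\int\|\hat f-f\|\,d\mu\to0$.*
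2. *Some equivariant learner has $\mathbb E\,\mathrm{ECE}(\hat h)\to0$.*
3. *On the laws in which every orbit occurs in a single pose, some equivariant learner has overall bias $\|\mathbb E_P(Y-\hat h)\|$ tending to zero in expectation.*
4. *Each class $\{\langle e_j,f\rangle:f\in\mathcal F\}$ has finite fat-shattering dimension at every positive scale.*

*Proof.* Lemma 1 gives $1\Rightarrow2\Rightarrow3$. A bounded countable class with finite fat-shattering dimension at every scale is learnable in squared loss, uniformly over distributions with bounded labels (Alon et al., 1997). Applying this to each coordinate of $Z$ gives $4\Rightarrow1$.

Suppose that condition 4 fails in a direction $e=e_j$ at scale $\eta$. Define $\chi$ and $D$ as in (7). For arbitrarily large $N$, choose shattered points $u_1,\dots,u_N$ and corresponding targets $f_\sigma$. Draw uniform signs $\sigma_i$, and then independent poses $g_i\sim(1+\sigma_i\chi)dg$.

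These choices define a law $P$ as follows. Draw $i$ uniformly, draw $Z\in\mathcal Y_0$ with mean $f_\sigma(u_i)$, and output $(g_iu_i,g_iZ)$. Each orbit occurs in a single pose. By (7) and shattering,
$$\mathbb E\langle e,\mathbb E_PY\rangle=\frac1{DN}\sum_i\mathbb E\,\sigma_i\langle e,f_\sigma(u_i)\rangle\ge\eta/D.$$

Let $\mathcal S$ be the sample. Its indices are independent of $\sigma$, its poses involve at most $n$ signs, and its labels $Z$ lie in $\mathcal Y_0$. The mutual information therefore satisfies $I(\sigma;\mathcal S)\le n\log(2|\mathcal Y_0|)$. Independence of the signs and Pinsker's inequality give
$$\frac1N\sum_i\mathbb E\big|\mathbb E[\sigma_i\mid\mathcal S]\big|\le\sqrt{2n\log(2|\mathcal Y_0|)/N}.$$

For an unsampled index, $g_i$ still has density $1+\sigma_i\chi$ given $(\sigma,\mathcal S)$. Apply (7) to these indices, and use $\|\hat h\|\le1$ on the sampled ones:
$$\mathbb E\langle e,\mathbb E_P\hat h\rangle\le\sqrt{2n\log(2|\mathcal Y_0|)/N}+n/N.$$
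Letting $N\to\infty$ shows that the worst-case expected bias is at least $\eta/D$ for every $n$. Thus condition 3 fails. ∎

For an unconstrained model, removing the overall bias is just mean estimation. Under extrinsic equivariance, even this weakest form of calibration requires the whole target class to be learnable.

## 7 Limitations

For $k\ge2$ and $a>1/(k+2)$, we do not determine the rate. We assume a free action, and smoothness is measured relative to a chosen fundamental domain. The optimal learners know $\beta$, $\gamma$ and $L$, solve fixed-point problems, and use a random seed outside the setting of Remark 1. We make no claim about their running time. The lower bounds are worst-case statements and do not predict the error on a particular benchmark.

## 8 Future Work

The main remaining statistical problem is the analogue of Theorem 3 for vector outputs, where the answer may depend on the representation as well as its dimension. It would also be useful to adapt to unknown smoothness, and to implement Theorem 2 with a pose model trained on unlabeled inputs.

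## 9 Discussion and Conclusions

Each part of the equivariance taxonomy has a distinct effect on calibration. Incorrect equivariance creates a worst-case error exactly equal to the mismatch, which no amount of data removes. Correct equivariance with non-invariant inputs creates a statistical error governed jointly by the target and the poses. Extrinsic equivariance makes calibration possible only when learning is possible.

An equivariant model can therefore be miscalibrated even when the labels obey its symmetry exactly. Theorem 2 gives a remedy that preserves the symmetry: estimate how the inputs are oriented, and use that estimate to recalibrate.
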